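# The Maximum Point Requirement for the Coulomb Kernel on Curved Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochreiter and Obermayer single out the Coulomb kernel by a maximum point requirement: where the density error is largest in absolute value, the divergence of its field must have the sign of the error. We ask what this requirement says about the domain when the data lie on a closed $d$-dimensional submanifold of Euclidean space and the kernel is evaluated at Euclidean distances. We use the requirement as a weak inequality, for all smooth densities against a uniform background.

For $d=2,3$, every closed Riemannian manifold has an isometric embedding, in some codimension, that meets the requirement. For $d=4$ such an embedding exists if and only if the scalar curvature is nonnegative. The requirement therefore distinguishes homeomorphic four-manifolds. For $d\ge5$ we prove a necessary condition that is strictly stronger than nonnegative scalar curvature. The Poisson equation itself, for $d\geq2$ and any codimension, holds only on round two-spheres and on Möbius images of the Veronese surface.

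## I. Introduction

In [1], a difference $\rho$ of two densities on a compact set $T$ generates a field $E$ through a kernel $k$ with symmetric forces. The field moves the model samples. The maximum point requirement keeps the largest error from growing, and [1] derives the Poisson equation from it. This selects the Coulomb kernel.

In [1] the set $T$ is flat. Data often lie on a curved set of low dimension, while kernels are computed from distances in the surrounding feature space. We keep the kernel and ask: *which geometries can $T$ have if the requirement is to hold?*

**Setting.** Manifolds are smooth, closed, connected and of dimension $d\ge2$. We write $V$ for the volume, $r=r(a,b)$ for the geodesic distance and $\mathrm{Sc}$ for the scalar curvature. The gradient $\nabla$, the divergence $\nabla\cdot$ and the Laplacian $\nabla^2$ are intrinsic. The letters $c,C$ denote positive constants.

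On a submanifold $T\subset\mathbb R^N$, the Coulomb kernel is
$$k(a,b)=\Psi(|a-b|^2),\qquad \Psi(u)=\begin{cases}-\log u,&d=2,\\ \frac2{d-2}\,u^{1-d/2},&d\ge3.\end{cases}$$
Thus $\Psi'(u)=-u^{-d/2}$, and forces in $\mathbb R^N$ are symmetric. A smooth function $\rho$ with mean $\bar\rho$ generates the field
$$E(a)=-\nabla_a\int_T k(a,b)\,(\rho(b)-\bar\rho)\,db .$$
The background $\bar\rho$ vanishes for a difference of probability densities.

**Definition.** $T$ is *admissible* if $\rho(a)\,\nabla\cdot E(a)\ge0$ for every smooth $\rho$ and every global maximum point $a$ of $|\rho|$.

As in the proof in [1], test functions need not have mean zero. Since constants do not change $E$, it is equivalent to ask that $\nabla\cdot E\ge0$ at the maximum points of every $\rho$ of mean zero. For learning the uniform density, this says that the peak of the model density never rises.

Theorems 1 and 2 determine all metrics of admissible submanifolds for $d\le4$. We give no bound on $N$. For $d\ge5$ we obtain an obstruction but no classification. Theorem 3 determines when the Poisson equation holds.

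**Earlier work.** The Coulomb flow has been analysed with the intrinsic Green function as kernel [2], [3]; in particular, [3] proves a maximum principle on the flat torus. Subharmonic kernels are used for energy minimization in [4].

The closest results on kernels of the Euclidean distance concern hypersurfaces. Chen and Shi [5] show that a closed surface in $\mathbb R^3$ whose Green function is $-\frac1{2\pi}\log|a-b|$ plus a constant is a round sphere, and they treat conformal operators in higher dimensions. Lai and Zhang [6] prove the surface result assuming the formula at only one pole. Theorem 3 uses all poles, but it covers every dimension and codimension.

The averaged Gauss formula in Theorem 1 is Petrunin's [7]. Lemma 2 follows the method of Nash [8] and is a relative of Gromov's theorem on prescribed normal curvature [9, §3.1.5]. Those works control curvature at single points. Admissibility is an inequality for all pairs of points with a nonlocal term, and the main work is to achieve it even where $\mathrm{Sc}=0$. The construction also uses Hadamard's parametrix, eigenfunction maps as in [10], and Schoenberg's power series of inner products [11].

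## II. Necessary Conditions

For a kernel $\kappa$ and $a\ne b$ we put
$$\Lambda\kappa(a,b)=\nabla_a^2\kappa(a,b)-\frac1V\,\nabla_a^2\int\kappa(a,b')\,db' .$$
The operator $\Lambda$ annihilates functions of $a$ alone and functions of $b$ alone. Let $A$ be the second fundamental form of $T$, and let $h=\frac1d\operatorname{tr}A$.

**Lemma 1 (Two-Point Criterion)** *We have*
$$\nabla\cdot E(a)=\int_T\Lambda k(a,b)\,(\rho(a)-\rho(b))\,db, \tag{1}$$
*and $T$ is admissible if and only if $\Lambda k\ge0$. Further, let $y=b-a\neq0$ and $u=|y|^2$, and let $y^\perp$ be the component of $y$ normal to $T$ at $a$. With $h=h(a)$,*
$$J(a,b):=\nabla_a^2k(a,b)=2d\,\frac{u\,h\cdot y-|y^\perp|^2}{u^{d/2+1}}=\frac d2\,u^{1-d/2}\Big(|h|^2-\Big|\frac{2y^\perp}{u}-h\Big|^2\Big). \tag{2}$$

**Proof.**

**STEP 1 — We record a rule for differentiating potentials.**

For a vector field $\xi$, let $D_\xi=\xi_a+\xi_b$ act on both arguments. It is tangent to the diagonal, so it preserves the class of smooth functions that are $O(r^2)$. Substituting the flow of $\xi$ in the integral gives
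$$\xi_a\int\kappa(a,b)\,db=\int\big(D_\xi+\nabla\cdot\xi(b)\big)\kappa(a,b)\,db, \tag{3}$$
provided $\kappa$ is smooth off the diagonal and $\kappa$ and $D_\xi\kappa$ are $O(r^{1-d})$. By iteration, $\int k(a,b)\rho(b)\,db$ is smooth for smooth $\rho$.

**STEP 2 — Conclusion.**

We have $|\nabla_au|^2=4(u-|y^\perp|^2)$ and $\nabla_a^2u=2d-2d\,h\cdot y$. The chain rule gives (2). Since $y^\perp=O(r^2)$, the function $J=O(r^{2-d})$ is integrable. Green's formula outside a small ball now gives, in distributions,
$$-\nabla_a^2k(a,b)=\lambda_*\delta_b(a)-J(a,b),\qquad\lambda_*=2|S^{d-1}|. \tag{4}$$
Hence $\Lambda k=J+\big(\lambda_*-\int J(a,b')\,db'\big)/V$, and (1) follows.

If $\Lambda k\ge0$, then (1) gives admissibility. For the converse take $\rho=1-\chi$, where $0\le\chi\le1$ is a bump near $b$ that vanishes at $a$. ∎

For example, on a round sphere $2y^\perp/u=h$ and $\int k\,db$ is constant. So round spheres of every dimension are admissible.

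**Theorem 1 (Curvature Obstruction)** *Assume that $T$ is admissible and $d\ge3$. Then*
$$\mathrm{Sc}\ge\tfrac12\,d(d-4)\,|h|^2 .$$
*In particular $\mathrm{Sc}\ge0$ if $d=4$. If $d\ge5$, then $\mathrm{Sc}$ is not identically zero, and every sectional curvature $K$ satisfies*
$$|K|\le\frac{8\,\mathrm{Sc}}{d(d-4)} . \tag{5}$$

**Proof.**

**STEP 1 — We bound the second fundamental form.**

The difference $\Lambda k-J$ is a smooth function of $a$, so $J\ge-C$. Multiply (2) by $u^{d/2-1}$, and let $b\to a$ along the geodesic with unit tangent $e$. Then $u^{d/2-1}\to0$ and $2y^\perp/u\to A(e,e)$. Therefore
$$(*):\qquad |A(e,e)-h|\le|h| .$$

**STEP 2 — Conclusion.**

Let $A^\circ$ be the trace-free part of $A$. The mean of $|A^\circ(e,e)|^2$ over unit vectors is $2|A^\circ|^2/(d(d+2))$. The Gauss equation and $(*)$ give
$$\mathrm{Sc}=d(d-1)|h|^2-|A^\circ|^2\ge\tfrac12d(d-4)|h|^2 .$$
Also $h\ne0$ at a point of $T$ farthest from the origin.

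For orthonormal $e,e'$ we have $K=A(e,e)\cdot A(e',e')-|A(e,e')|^2$. Applying $(*)$ to $(e\pm e')/\sqrt2$ gives $|A(e,e')|\le|h|$. Two vectors in the ball $(*)$ have inner product between $-|h|^2$ and $4|h|^2$. Thus $|K|\le4|h|^2$, and (5) follows. ∎

For $d\ge5$, even positive scalar curvature does not imply (5). Take the product of a two-sphere of curvature slightly above $1$, a surface of curvature $-1$ and a flat torus.

## III. Prescribed Distances Near the Diagonal

**Lemma 2 (Prescribed Distances)** *Let $M$ be a Riemannian manifold. Let $w=r^2+O(r^4)$ be smooth and symmetric near the diagonal of $M\times M$.*

*(a) There are constants $\alpha>0$ and $\beta$ and a smooth embedding $X_0$ of $M$ in a Euclidean space, with $|X_0|^2=\alpha$, such that*
$$v_0(a,b):=|X_0(a)-X_0(b)|^2=w+\beta w^2+O(r^6).$$

*(b) $X_0$ can be chosen with the following property. Let $v_\varepsilon^\sharp$ be smooth symmetric functions that vanish on the diagonal and tend to $v_0$ in $C^\infty$ as $\varepsilon\to0$. Then for small $\varepsilon$ there are embeddings $X_\varepsilon$, tending to $X_0$ in $C^\infty$, with*
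$$|X_\varepsilon|^2=\alpha,\qquad |X_\varepsilon(a)-X_\varepsilon(b)|^2=v_\varepsilon^\sharp+O(r^6).$$

**Proof.**

For a smooth symmetric function $\varphi$, the function $z\mapsto\varphi(\exp_x(z/2),\exp_x(-z/2))$ is even. Let $j\varphi=(\varphi_0,\varphi_2,\varphi_4)$ be its Taylor terms of degrees $0,2,4$. These are fields of symmetric forms on $M$. Let $\mathcal J$ be the Fréchet space of all such triples. Then $j\varphi=0$ if and only if $\varphi=O(r^6)$.

For $X:M\to\mathbb R^N$ put $Q(X)=j\big(X(a)\cdot X(b)\big)$. Call $X$ *free* if its partial derivatives of orders $0,\dots,4$ are linearly independent at every point. The monomials of degree at most four in the coordinates of any embedding form a free map. Let
$$\mathcal C=\{Q(X): X\text{ free, } N\text{ arbitrary}\}.$$
We have $Q(X\oplus Z)=Q(X)+Q(Z)$, and $X\oplus Z$ is free whenever $X$ is. So $\mathcal C$ is a nonempty convex cone.

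**STEP 1 — $Q$ is an open map on free maps. In particular $\mathcal C$ is open.**

We use the Nash–Moser theorem in the form [12, Part III, Theorem 1.1.3]: a smooth tame map between tame Fréchet spaces is locally surjective if its derivative has a smooth tame family of right inverses. Spaces of smooth sections over $M$ are tame, and nonlinear differential operators are smooth tame [12, Part II].

$Q$ is a differential operator. Given $\vartheta\in\mathcal J$, let $\varphi$ be the symmetric function near the diagonal that equals the polynomial $\vartheta_0+\vartheta_2+\vartheta_4$ in $z$. For free $X$, let $Y(b)$ be the shortest vector such that $X(\cdot)\cdot Y(b)$ and $\frac12\varphi(\cdot,b)$ agree to order four at $b$. This is a linear system of full rank. Hence $Y$ is given by a differential operator in $(X,\vartheta)$ that is linear in $\vartheta$.

Symmetrizing gives
$$X(a)\cdot Y(b)+Y(a)\cdot X(b)=\varphi(a,b)+O(r^5),$$
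that is, $DQ(X)Y=\vartheta$. The theorem therefore applies on every open set of free maps.

**STEP 2 — $\mathcal C$ meets the span $L$ of $j(1)$, $j(w)$ and $j(w^2)$.**

Suppose it does not. By the Hahn–Banach theorem, some continuous functional $\ell=(\ell_0,\ell_2,\ell_4)$ vanishes on $L$ and is positive on $\mathcal C$. Letting $t\to0$ in $Q(tX\oplus Z)$, with $X$ free, shows that $\ell(Q(Z))\ge0$ for every smooth map $Z$.

Take $Z=\chi\,(\cos s\eta,\sin s\eta)$, with smooth functions $\chi,\eta$ and $s\in\mathbb R$. Then
$$Z(a)\cdot Z(b)=\chi(a)\chi(b)\cos\big(s(\eta(a)-\eta(b))\big).$$
For $i=0,2,4$, the component of $Q(Z)$ of degree $i$ is
$$(-1)^{i/2}\,s^i\chi^2(d\eta)^i/i!+\text{lower powers of }s .$$

We show $\ell_i=0$ for $i=4,2,0$ in turn. Suppose that the components of $\ell$ above $i$ vanish. Letting $s\to\infty$, and using $\ell|_L=0$, we get
$$(*):\qquad(-1)^{i/2}\,\ell_i\big(\chi^2(d\eta)^i\big)\ge0,\qquad \ell_i(|z|^i)=0 .$$

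The form $|z|^i$ is a positive multiple of the mean of the $i$-th powers of unit covectors, and these powers span all forms of degree $i$. So $|z|^i$ lies in the interior of the cone they generate. Near any point it is therefore a combination, with strictly positive smooth coefficients, of finitely many spanning forms $(d\eta)^i$. The same holds for $|z|^i\pm tS$ if $S$ is a smooth form of degree $i$ and $t>0$ is small.

A partition of unity by squares now writes $|z|^i\pm tS$ as a finite sum of forms $\chi^2(d\eta)^i$. By $(*)$, $\ell_i(S)=0$. Thus $\ell=0$, a contradiction.

**STEP 3 — Conclusion.**

Take $\vartheta\in\mathcal C\cap L$ and any embedding $Z$. By Step 1, for small $t>0$ we have $\vartheta-t^2Q(Z)=Q(X)$ with $X$ free. So $X_0=X\oplus tZ$ is a free embedding with $Q(X_0)\in L$.

It follows that $|X_0|^2$ is constant and $v_0=\beta_1w+\beta_2w^2+O(r^6)$. Here $\beta_1>0$ because $X_0$ is an immersion. Rescaling gives (a).

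For (b), use Step 1 to solve $Q(X_\varepsilon)=j(\alpha-v_\varepsilon^\sharp/2)$ with $X_\varepsilon\to X_0$. Maps close to an embedding are embeddings. ∎

## IV. Admissible Embeddings

**Theorem 2 (Admissible Metrics)** *Let $(M,g)$ be a closed connected Riemannian manifold of dimension $d\in\{2,3,4\}$. If $d=4$, assume $\mathrm{Sc}\ge0$. Then $(M,g)$ has a smooth isometric embedding in some $\mathbb R^N$ for which*
$$\Lambda k(a,b)\ge\gamma\qquad\text{for all }a\ne b,$$
*with a constant $\gamma>0$. Consequently every metric in dimensions two and three has an admissible isometric embedding, and a metric in dimension four has one if and only if $\mathrm{Sc}\ge0$.*

**Proof.**

The last sentence follows from the first assertion, Lemma 1 and Theorem 1. We construct the squared Euclidean distance first and the embedding last. Throughout,
$$q=\frac{d-1}2,\qquad f(x)=\frac{1-(1+x)^{-q}}q,\qquad P=\Psi\circ f .$$

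**STEP 1 — We choose a first embedding. This is the only use of $\mathrm{Sc}\geq0$.**

Let $\Theta(a,b)$ be the volume density at $a$ in normal coordinates centred at $b$. It is smooth and symmetric near the diagonal. For $a=\exp_bx$, with curvature taken at $b$, we have [13]
$$\Theta=1-\tfrac16\mathrm{Ric}(x,x)-\tfrac1{12}(\nabla_x\mathrm{Ric})(x,x)+O(r^4).$$
Apply Lemma 2 to $w=r^2\Theta^{1/2}$ to obtain $X_0$ and $v_0$. We claim that
$$\nabla_a^2(1/v_0)\ge-C\qquad\text{for }a\neq b,\text{ if }d=4 . \tag{6}$$

Only small $r$ matters. In dimension four, $\nabla^2r^{-2}=-2r^{-3}\partial_r\log\Theta$. This cancels the cross term in the product rule, so
$$\nabla_a^2(1/w)=r^{-2}\,\nabla_a^2\Theta^{-1/2}.$$
The expansion of $\Theta$ and the contracted Bianchi identity give
$$\nabla_a^2\Theta^{-1/2}=\tfrac16\mathrm{Sc}(b)+\tfrac16\nabla\mathrm{Sc}(b)\cdot x+O(r^2)=\tfrac16\mathrm{Sc}(a)+O(r^2).$$
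Hence $\nabla_a^2(1/w)\ge-C$.

Write $v_0=w+\beta w^2+R$, where $R=O(r^6)$ is smooth. Then
$$\frac1{v_0}=\frac1w-\frac\beta{1+\beta w}-\frac R{v_0\,w\,(1+\beta w)} .$$
The last two terms have bounded derivatives up to order two. This proves (6).

**STEP 2 — We find a smooth map $Z$ into a Euclidean space such that**
$$\Lambda\Gamma_0\ge2,\qquad\text{where}\quad\Gamma_0=v_0^{-q}-p,\quad p(a,b)=|Z(a)-Z(b)|^2 . \tag{7}$$

We have $|\nabla_av_0|^2=(4+O(r))v_0$ and $\nabla_a^2v_0=2d+O(r)$. Since $4(q+1)=2d+2$,
$$(q+1)|\nabla_av_0|^2-v_0\nabla_a^2v_0=(2+O(r))\,v_0 . \tag{8}$$
Multiplying by $qv_0^{-q-2}$ gives $\nabla_a^2v_0^{-q}$. The function $\int v_0^{-q}\,db$ is smooth by (3). Hence there are $c_0,C_0>0$ such that, for all $a\ne b$,
$$\Lambda(v_0^{-q})\ge c_0r^{-d-1}-C_0 .$$

Let $e_1,e_2,\dots$ be the nonconstant members of an orthonormal eigenbasis of $-\nabla^2$, with eigenvalues $\lambda_i>0$. Put $C_1=(C_0+3)V$ and
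$$Z=\Big(\sqrt{C_1e^{-t\lambda_i}/(2\lambda_i)}\;e_i\Big)_{1\le i\le m}.$$
Let $H_t$ be the heat kernel. As $m\to\infty$,
$$\Lambda(-p)=-C_1\sum_{i\le m}e^{-t\lambda_i}e_i(a)e_i(b)\ \longrightarrow\ C_0+3-C_1H_t(a,b)$$
uniformly.

For $t\le1$, the Gaussian bound $H_t\le Ct^{-d/2}e^{-r^2/(Ct)}$ implies $H_t\le C\sqrt t\,r^{-d-1}$. Fix $t$ so small that $C_1H_t\le c_0r^{-d-1}$, and then fix $m$ large. This gives (7).

**STEP 3 — We define a family of squared distances $u_\varepsilon$.**

Put
$$F_\varepsilon(v)=\varepsilon^2f(v/\varepsilon^2)=v-\frac{q+1}{2\varepsilon^2}v^2+O(v^3),\qquad p_\varepsilon=\frac{\varepsilon^{d+1}}q\,p,$$
$$v_\varepsilon^\sharp=v_0-p_\varepsilon+\frac{q+1}{2\varepsilon^2}\big((v_0-p_\varepsilon)^2-v_0^2\big).$$
Then $v_\varepsilon^\sharp-v_0=O(\varepsilon^{d-1})$ in $C^\infty$. Lemma 2(b) provides embeddings $X_\varepsilon\to X_0$. Define
$$v_\varepsilon=|X_\varepsilon(a)-X_\varepsilon(b)|^2,\qquad u_\varepsilon=F_\varepsilon(v_\varepsilon)+p_\varepsilon .$$
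Substitution gives two descriptions of $u_\varepsilon$.

(I): $u_\varepsilon-F_\varepsilon(v_0)=O(r^6)$ for each fixed $\varepsilon$.

(II): $u_\varepsilon=\dfrac{\varepsilon^2}q\big(1-\varepsilon^{d-1}\Gamma_\varepsilon\big)$, where $\Gamma_\varepsilon=(\varepsilon^2+v_\varepsilon)^{-q}-p$.

Let $G(s)=\Psi(1-s)-\Psi(1)$. This function is convex, with $G(0)=0$ and $G'(s)=(1-s)^{-d/2}$. By (II), $\Psi(u_\varepsilon)$ is a constant plus a positive multiple of
$$\kappa_\varepsilon=\varepsilon^{1-d}\,G(\varepsilon^{d-1}\Gamma_\varepsilon).$$
On each set $\{r\ge\delta\}$ we have $\kappa_\varepsilon\to\Gamma_0$ in $C^\infty$.

In Steps 4–6 we show that $\Lambda\kappa_\varepsilon\ge1$ for small $\varepsilon$. Constants there do not depend on $\varepsilon$.

**STEP 4 — The nonlocal term converges:**
$$\nabla_a^2\int\kappa_\varepsilon\,db\ \longrightarrow\ \nabla_a^2\int\Gamma_0\,db\qquad\text{uniformly in }a. \tag{9}$$

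Let $D$ be a product of at most two operators $D_\xi$, possibly none. The function $v_\varepsilon$ is uniformly comparable to $r^2$, and $|Dv_\varepsilon|+|Dp|\le Cr^2$. We claim that $|D\kappa_\varepsilon|\le Cr^{1-d}$.

For $r\ge\varepsilon$ we have $|D\Gamma_\varepsilon|\le Cr^{1-d}$ and $c\le1-\varepsilon^{d-1}\Gamma_\varepsilon\le2$. The chain rule gives the claim.

For $r\le\varepsilon$, the function $U=u_\varepsilon/\varepsilon^2$ is comparable to $(r/\varepsilon)^2$, and $|DU|\le CU$. Since $\kappa_\varepsilon=\varepsilon^{1-d}(\Psi(qU)-\Psi(1))$, we get $|D\kappa_\varepsilon|\le C\varepsilon^{1-d}(\varepsilon/r)^{d-1}$. This bound also covers the logarithm for $d=2$.

Now apply (3) twice. The region $r\le\delta$ contributes $O(\delta)$ to both sides of (9), and on its complement the integrands converge uniformly. This proves (9).

**STEP 5 — For small $\varepsilon$,**
$$\nabla_a^2\kappa_\varepsilon\ge c\,\varepsilon^{-d-1}\qquad\text{if }0<r\le10\varepsilon . \tag{10}$$

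We start in flat space. Let $\Delta_0$ be the Laplacian of $\mathbb R^d$, and put $x=|z|^2$ and $s=\sqrt{1+x}$. Then $\Delta_0P(|z|^2)=-4x^{1-d/2}B'(x)$, where $B=-x^{d/2}P'=(x/f)^{d/2}f'$. Explicitly:

| $d$ | $B$ | $\Delta_0P(\lvert z\rvert^2)$ |
|---|---|---|
| 2 | $\dfrac{s+1}{2s^2}$ | $\dfrac{s+2}{s^4}$ |
| 3 | $\dfrac1s$ | $\dfrac2{\lvert z\rvert s^3}$ |
| 4 | $\dfrac{9s(s+1)^2}{4(s^2+s+1)^2}$ | $\dfrac{9(s^2+3s+1)}{2s(s^2+s+1)^3}$ |

On $0<|z|\le10$, the last column is at least $c|z|^{2-d}$ if $d\le3$, and at least $c$ if $d=4$.

Now write $a=\exp_b(\varepsilon z)$ with $|z|\le10$. All estimates will be uniform in $b$. In these coordinates,
$$\Delta_\varepsilon:=\varepsilon^2\nabla_a^2=\Delta_0+O(\varepsilon^2|z|^2)\,\partial^2+O(\varepsilon^2|z|)\,\partial .$$
Put $W=v_0/\varepsilon^2$. For $i\le2$, the $i$-th derivatives of $W-|z|^2$ are $O(\varepsilon^2|z|^{4-i})$. We need two facts:

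(a) $\Delta_\varepsilon P(W)\ge c$ for small $\varepsilon$.

(b) $\Delta_\varepsilon\big(\Psi(U)-P(W)\big)\to0$ uniformly on $0<|z|\le10$.

Ad (a): If $d\le3$, the chain rule gives
$$\Delta_\varepsilon P(W)=\Delta_0P(|z|^2)+O(\varepsilon^2|z|^{2-d}),$$
and the main term absorbs the error.

If $d=4$, write $P(x)=1/x+P_1(x)$, where $P_1$ is smooth on $[0,\infty)$. By (6), $\Delta_\varepsilon(1/W)\ge-C\varepsilon^4$. Moreover $\Delta_\varepsilon P_1(W)$ converges uniformly to $\Delta_0P_1(|z|^2)$. This limit equals $\Delta_0P(|z|^2)$, because $|z|^{-2}$ is harmonic.

Ad (b): Both $U$ and $f(W)$ tend to $f(|z|^2)$ in $C^\infty(|z|\le10)$. By (I), all derivatives of $R=U-f(W)$ of order at most five vanish at $0$. Taylor's theorem gives $|\partial^iR|\le o(1)\,|z|^{6-i}$ for $i\le2$. Therefore
$$\Psi(U)-P(W)=R\int_0^1\Psi'\big(f(W)+tR\big)\,dt$$
has $i$-th derivatives bounded by $o(1)\,|z|^{6-d-i}$. Since $d\le4$, this proves (b).

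Finally, $\nabla_a^2\kappa_\varepsilon=q^{1-d/2}\varepsilon^{-d-1}\Delta_\varepsilon\Psi(U)$, which gives (10).

**STEP 6 — We treat the remaining pairs of points.**

Recall that $v_\varepsilon\to v_0$ in $C^\infty$ and that both are $O(r^2)$. By (8), for small $\delta$ and $\varepsilon$ we have on $r\le\delta$
$$v_\varepsilon\ge r^2/2,\qquad\nabla_a^2v_\varepsilon\le9,\qquad(q+1)|\nabla_av_\varepsilon|^2-v_\varepsilon\nabla_a^2v_\varepsilon\ge v_\varepsilon .$$
For $10\varepsilon\le r\le\delta$ it follows that
$$\nabla_a^2\Gamma_\varepsilon\ge q\,\frac{v_\varepsilon-9\varepsilon^2}{(\varepsilon^2+v_\varepsilon)^{q+2}}-C\ge c\,r^{-d-1},$$
after decreasing $\delta$ if necessary. The constant $c$ is unaffected by further decreases of $\delta$.

Since $G$ is convex and $G'(\varepsilon^{d-1}\Gamma_\varepsilon)\ge\frac14$, we obtain $\nabla_a^2\kappa_\varepsilon\ge\frac c4\delta^{-d-1}$ in this range.

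By (9), the nonlocal term of $\Lambda\kappa_\varepsilon$ is bounded by a constant $C_2$. Fix $\delta$ so that $\frac c4\delta^{-d-1}\ge C_2+1$. Together with (10), this gives $\Lambda\kappa_\varepsilon\ge1$ on $0<r\le\delta$ for small $\varepsilon$.

On $r\ge\delta$, (9) shows that $\Lambda\kappa_\varepsilon\to\Lambda\Gamma_0$ uniformly, and $\Lambda\Gamma_0\geq2$ by (7). So we can fix $\varepsilon$ with $\Lambda\kappa_\varepsilon\ge1$ everywhere. Then
$$\Lambda\Psi(u_\varepsilon)\ge2\gamma\qquad\text{for some }\gamma>0 .$$

**STEP 7 — Conclusion.**

It remains to pass to a finite-dimensional embedding. Let $Y=X_\varepsilon/\sqrt\alpha$ and $\tau=Y(a)\cdot Y(b)\in[-1,1]$. Then $v_\varepsilon=2\alpha(1-\tau)$. The binomial series gives
$$F_\varepsilon(v_\varepsilon)=\sum_{l\ge1}c_l\,(1-\tau^l),$$
where the $c_l$ are positive and decay geometrically.

Truncate the series at $l=n$. Adjust $c_1$ and $c_2$ so that the first two $\tau$-derivatives at $\tau=1$ are unchanged. The adjustments tend to zero, so the new coefficients $c_1',\dots,c_n'$ are positive for large $n$. Define
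$$X=\sqrt{\varepsilon^{d+1}/q}\;Z\ \oplus\ \bigoplus_{l=1}^n\sqrt{c_l'/2}\;Y^{\otimes l}.$$
This is an embedding, because one component is a multiple of $Y$. It satisfies
$$|X(a)-X(b)|^2=u_\varepsilon+R_n,$$
where $R_n=O((1-\tau)^3)=O(r^6)$ and $R_n\to0$ in $C^\infty$. By (I), the right side is $r^2+O(r^4)$. Hence $X$ is isometric.

As in Step 5(b), for $i\le2$ the $i$-th derivatives of $\Psi(u_\varepsilon+R_n)-\Psi(u_\varepsilon)$ are bounded by $o(1)\,r^{6-d-i}$ as $n\to\infty$. They therefore tend to zero uniformly, and so does $\Lambda$ of this difference. For large $n$ we obtain $\Lambda k\ge\gamma$. ∎

**Corollary 1 (Uniform Convergence)** *Let $T$ be embedded as in Theorem 2. Let $\mu_t$ be a smooth solution, consisting of positive probability densities, of*
$$\partial_t\mu=-\nabla\cdot(\mu E),\qquad\rho=\mu-1/V .$$
*Then $\|\mu_t-1/V\|_\infty\le Ce^{-\gamma t}$ on the interval of existence, where $C$ depends only on $V$, $\max\mu_0$ and $\min\mu_0$.*

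**Proof.** Put $m_+=V\max\mu$ and $m_-=V\min\mu$. At an extremum, $\partial_t\mu=-\mu\,\nabla\cdot E$. By (1), for almost every $t$,
$$m_+'\le-\gamma m_+(m_+-1),\qquad m_-'\ge\gamma m_-(1-m_-).$$
Hence $m_+-1$ and $1/m_--1$ decay at least like $e^{-\gamma t}$. ∎

**Corollary 2 (Tori and Smooth Structures)**

*(a) For $d\geq 2$, the $d$-torus has an admissible embedding if and only if $d\le4$.*

*(b) The manifolds $M_1=3\,\mathbb{CP}^2\,\#\,20\,\overline{\mathbb{CP}}{}^2$ and $M_2=K3\,\#\,\overline{\mathbb{CP}}{}^2$ are homeomorphic. The first has an admissible embedding and the second has none.*

**Proof.** On a closed manifold that has no metric with $\mathrm{Sc}>0$, every metric with $\mathrm{Sc}\ge0$ is Ricci-flat (Bourguignon, Kazdan–Warner; see [14, Ch. 4]).

Ad (a): For $d\le4$, apply Theorem 2 to a flat metric. Tori have no metric with $\mathrm{Sc}>0$ [15], so Theorem 1 excludes $d\ge5$.

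Ad (b): Both manifolds are smooth and simply connected, with odd intersection form of type $(3,20)$. They are homeomorphic by [16]. Connected sums preserve the existence of a metric with $\mathrm{Sc}>0$ [15], so Theorem 2 applies to $M_1$.

The manifold $M_2$ is a Kähler surface with $b_2^+=3$, so it has no metric with $\mathrm{Sc}>0$ [17]. Its Euler characteristic is $25$ and its signature is $-17$. Since $2\cdot25<3\cdot17$, the Hitchin–Thorpe inequality [14, Ch. 6] excludes a Ricci-flat metric. By Theorem 1, no embedding of $M_2$ is admissible. ∎

## V. The Poisson Equation

The conclusion of [1] allows a different constant on each piece of a partition of $T$. We allow an arbitrary function. The *Veronese surface* is $\{xx^{\mathsf T}:x\in S^2\}$, a projective plane in the Euclidean space of symmetric matrices.

**Theorem 3 (Poisson Rigidity)** *Let $T\subset\mathbb R^N$ be a closed connected smooth submanifold of dimension $d\ge2$. The following are equivalent.*

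*(i) There is a function $\lambda$ on $T$ such that $\nabla\cdot E=\lambda\rho$ for all smooth $\rho$ of mean zero.*

*(ii) $T$ is a round two-sphere, or, after enlarging $N$ if necessary, the image of the Veronese surface under a Möbius transformation of $\mathbb R^N\cup\{\infty\}$.*

**Proof.**

**STEP 1 — We reformulate (i) and show that (ii) implies it.**

By (4), $\nabla\cdot E(a)=\lambda_*\rho(a)-\int J(a,b)\rho(b)\,db$ when $\bar\rho=0$. Testing with functions that vanish near $a$ shows that (i) is equivalent to
$$(*):\qquad J(a,b)=J_0(a)\quad\text{does not depend on }b\neq a .$$

On the unit sphere $u=2-2\cos\theta$, and on the Veronese surface $u=2\sin^2\theta$, where $\theta$ is the angle on $S^2$. The Laplacian of $\log u$ on $S^2$ is $-1$ and $-2$, respectively. So both surfaces satisfy $(*)$.

A Möbius transformation multiplies $u$ by a factor $e^{\psi(a)+\psi(b)}$ and changes the metric conformally. For $d=2$ this preserves $(*)$. Hence (ii) implies (i).

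From now on we assume $(*)$.

**STEP 2 — We show that $d=2$.**

Integrating (4) over $a$ gives $\int J_0=\lambda_*$. So $J_0\ne0$ on a nonempty open set $O$. By (2),
$$J_0(a)\,u^{d/2+1}=2d\,\big(u\,h\cdot y-|y^\perp|^2\big). \tag{11}$$
If $d$ is odd and $a\in O$, the right side is smooth at $b=a$ and the left side is not. Hence $d$ is even.

Lift each point $b$ to $\hat b=(1,b,|b|^2)\in\mathbb R^{N+2}$. For vectors $x=(x_0,x',x_\infty)$ use the Lorentz form
$$\langle x,z\rangle=x_0z_\infty+x_\infty z_0-2x'\cdot z',$$
so that $\langle\hat a,\hat b\rangle=|a-b|^2$. The form is nondegenerate on the span of the lifts of any set with at least two points. Indeed, that span contains a vector $\hat a+\hat b$ of positive square, and the orthogonal complement of such a vector is negative definite.

Suppose $d\ge4$. Let $\Sigma$ be the complex span of $\{\hat a:a\in O\}$. Both $u$ and $y$ are linear in $\hat b$, so the right side of (11) is a quadratic form $Q_a(\hat b)$. Consider the homogeneous equations
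$$J_0(a)\,\langle\hat a,x\rangle^{d/2+1}=x_0^{\,d/2-1}\,Q_a(x),\qquad a\in O .$$
They define a projective variety in $\mathbb P(\Sigma)$ that contains the infinitely many points $\hat b$ with $b\in O$. It has positive dimension, so it meets the hyperplane $x_0=0$.

At such a point, $\langle\hat a,x\rangle=0$ for all $a\in O$. This contradicts nondegeneracy on $\Sigma$. Therefore $d=2$.

**STEP 3 — We show that $T$ is a sphere or a projective plane.**

If $T$ is orientable, let $\tilde T=T$. Otherwise let $\tilde T$ be the orientation cover, with its antiholomorphic involution $\sigma$. Let $D_b$ be the divisor of the points of $\tilde T$ above $b$, and fix $b_0\in T$.

By $(*)$, the function $\log\big(u(\cdot,b)/u(\cdot,b_0)\big)$ is harmonic away from $b$ and $b_0$. For $b\neq b_0$, near these points it equals $\pm\log|z|^2$ plus a bounded function, in a holomorphic coordinate $z$. On the universal cover we can therefore write
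$$u(\cdot,b)/u(\cdot,b_0)=|\Phi_b|^2,$$
where $\Phi_b$ is meromorphic and its divisor is the lift of $D_b-D_{b_0}$. The group $\pi_1(\tilde T)$ acts on $\Phi_b$ by a character.

The functions $|\Phi_b|^2$ span a space of dimension at most $N+2$, because $u(a,b)=\langle\hat a,\hat b\rangle$. Linearly independent meromorphic functions have linearly independent squared moduli: a relation $\sum t_i|\Phi_{b_i}|^2=0$ polarizes to $\sum t_i\Phi_{b_i}(z)\overline{\Phi_{b_i}(z')}=0$. So the $\Phi_b$ span a space of finite dimension, and only finitely many characters occur.

If $\Phi_b$ and $\Phi_{b'}$ have the same character, their quotient descends to $\tilde T$. Then $D_b$ and $D_{b'}$ are linearly equivalent. By Abel's theorem, the image of $D_b-D_{b_0}$ in the Jacobian takes finitely many values. It is continuous in $b$, hence constant.

Differentiating in $b$, we find that every holomorphic one-form $\omega$ satisfies $\omega=0$ in the orientable case and $\omega+\sigma^*\omega=0$ otherwise. The forms $\omega$ and $\sigma^*\omega$ have types $(1,0)$ and $(0,1)$, so $\omega=0$ in both cases. Thus $\tilde T$ has genus zero.

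**STEP 4 — Conclusion.**

By uniformization, we can identify $T$ conformally with the round sphere or the Veronese surface. Let $u_0$ be the squared Euclidean distance of this model, and put $\varphi=\log(u/u_0)$. By conformality, $\varphi$ extends continuously to $T\times T$.

Both surfaces satisfy $(*)$. So $\varphi(\cdot,b)-\varphi(\cdot,b_0)$ is bounded and harmonic away from two points, and therefore constant. Since $\varphi$ is symmetric, it follows that $\varphi(a,b)=\psi(a)+\psi(b)$ for some function $\psi$.

Thus the lifts of the points of $T$ have the same Lorentz products as the lifts of the model points multiplied by $e^\psi$. Both spans are nondegenerate, so this correspondence extends to a linear isometry between them. Take $N$ large enough to contain both surfaces. By Witt's theorem the isometry extends to $\mathbb R^{N+2}$. Its action on null lines is a Möbius transformation that carries the model onto $T$.

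Finally, a Möbius image of a round sphere that lies in $\mathbb R^N$ is a round sphere. ∎

## References

[1] S. Hochreiter, K. Obermayer, *Optimal kernels for unsupervised learning*, IJCNN 2005, with the supplement *Proof of Theorem 2 in the IJCNN submission*.

[2] S. Boufadène, F.-X. Vialard, *On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy*, arXiv:2312.00800.

[3] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real, *Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies*, arXiv:2603.01977.

[4] S. B. Damelin, J. Nathe, *Subharmonic kernels and energy minimizing measures, with applications to the flat torus*, arXiv:2410.01489.

[5] X. Chen, Y. Shi, *Green functions for GJMS operators on spheres, Gegenbauer polynomials and rigidity theorems*, arXiv:2401.02087.

[6] M. Lai, C. Zhang, *Green function rigidity for two dimensional sphere*, arXiv:2601.03773.

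[7] A. Petrunin, *Gromov's tori are optimal*, arXiv:2304.00886.

[8] J. Nash, *The imbedding problem for Riemannian manifolds*, Ann. of Math. 63 (1956).

[9] M. Gromov, *Partial Differential Relations*, Springer, 1986. See also *Isometric immersions with controlled curvatures*, arXiv:2212.06122.

[10] P. Bérard, G. Besson, S. Gallot, *Embedding Riemannian manifolds by their heat kernel*, Geom. Funct. Anal. 4 (1994).

[11] I. J. Schoenberg, *Positive definite functions on spheres*, Duke Math. J. 9 (1942).

[12] R. S. Hamilton, *The inverse function theorem of Nash and Moser*, Bull. Amer. Math. Soc. 7 (1982).

[13] A. Gray, *Tubes*, 2nd ed., Birkhäuser, 2004, Ch. 9. For the symmetry of $\Theta$: A. L. Besse, *Manifolds All of Whose Geodesics Are Closed*, Springer, 1978, Ch. 6.

[14] A. L. Besse, *Einstein Manifolds*, Springer, 1987.

[15] M. Gromov, H. B. Lawson, *Spin and scalar curvature in the presence of a fundamental group I*, and *The classification of simply connected manifolds of positive scalar curvature*, both in Ann. of Math. 111 (1980).

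[16] M. Freedman, *The topology of four-dimensional manifolds*, J. Differential Geom. 17 (1982).

[17] E. Witten, *Monopoles and four-manifolds*, Math. Res. Lett. 1 (1994).
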